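# Networked Systems under Denial-of-Service: The Smallest Buffer that Matches Co-location for Non-resonant Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear process whose sensor and actuator channels are jammed together by Denial-of-Service (DoS) attacks of limited frequency and duration. A controller co-located with the actuator tolerates all attacks below an ideal frequency-duration bound. For a remote controller that sends $h$ input values per packet, the last of which is held, Feng and Tesi obtained a bound that tends to the ideal one as $h\to\infty$. We determine the least finite $h$ for which a deterministic causal remote controller attains the ideal bound. It equals the controllability index of the exponentially unstable modes, or that index plus one, and an explicit formula decides which. The formula requires a non-resonance condition, which is void if the process has no undamped oscillations. For shorter buffers we give a sufficient condition on DoS frequency and duration, and a converse for slow attacks.

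## 1. Introduction

Control loops closed over shared networks are exposed to malicious interference. Denial-of-Service (DoS) attacks are among its simplest forms: they leave the content of packets intact but prevent their delivery. Since the attacker chooses which packets are lost, a worst-case analysis is needed.

De Persis and Tesi (2015) modelled DoS through its average frequency $1/\tau_D$ and duty cycle $1/T$. With transmission period $\Delta$, a predictor co-located with the actuator preserves stability whenever $1/T+\Delta/\tau_D<1$, and this bound is optimal (Feng and Tesi, 2017a). Feng and Tesi (2017b, 2017c) then studied a remote controller that fills an actuator buffer with $h$ predicted inputs, as in packetized predictive control (Bemporad, 1998; Quevedo and Nešić, 2011). Their condition requires the buffer to cover a fixed fraction of the worst-case outage. For every finite $h$ it therefore leaves a gap to the co-located bound.

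Several other works bear on this gap. Liu et al. (2021) use a deadbeat controller tuned to the controllability index when both channels are quantized and jammed, and obtain sufficient conditions. Wakaiki et al. (2020) exploit runs of consecutive successful transmissions to bound the state. Fischer et al. (2013) bound the packet length needed under stochastic losses. Jungers et al. (2018) decide controllability and stabilizability under automaton-constrained losses, with inputs that may depend on the entire loss sequence. Karafyllis and Krstic (2012) stabilize feedforward systems under sparse uncertain sampling. We know of no work that identifies the buffer size at which the gap closes.

This paper makes two contributions. First, for non-resonant processes we find that size, $h_*$, exactly (Theorem 2). If $h\ge h_*$, one controller, which does not know the attack parameters, attains the co-located bound in the presence of disturbances and noise. If $h<h_*$, no deterministic causal controller does so, even if it is nonlinear and knows those parameters. Second, we bound from both sides the gap that remains for shorter buffers (Theorem 3). For processes without imaginary-axis eigenvalues, buffers covering one transmission period, and slow attacks, the two bounds differ by at most one buffer slot, boundary cases aside.

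### 1.1 Notation

We write $\mathbb N_k:=\{k,k+1,\dots\}$. A prime denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean or spectral norm. A row vector $\psi$ *annihilates* a subspace $S$ if $\psi s=0$ for all $s\in S$. A set of matrix sequences $\{M_m\}$ is *uniformly exponentially stable* (UES) if there are $C>0$ and $\gamma\in\,]0,1[$ such that $\|M_{m+k-1}\cdots M_m\|\le C\gamma^k$ for all $m$, $k$ and all sequences in the set.

## 2. Framework and paper outline

### 2.1 Process dynamics and network

We adopt the setting of Feng and Tesi (2017b). The process is

$$\dot x=Ax+Bu+d,\qquad y=x+n,\qquad x(0)=x_0, \tag{1}$$

with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. Disturbance and noise are collected in $w:=[d'\ n']'$.

Transmissions are attempted at the times $k\Delta$, $k\in\mathbb N_0$. An attempt made during DoS fails on both channels. The successful ones occur at $z_0<z_1<\cdots$, and we set $g_m:=(z_{m+1}-z_m)/\Delta$.

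The actuator has sampling period $\delta=\Delta/b$, with $b\in\mathbb N_1$. Let $A_\delta:=e^{A\delta}$, $\Gamma:=\int_0^\delta e^{As}ds$ and $B_\delta:=\Gamma B$. We assume throughout that $(A_\delta,B_\delta)$ is stabilizable, which is necessary even without DoS. We do not require $\delta$ to be small.

At time $z_m$ the buffer is overwritten with a packet $u_0(z_m),\dots,u_{h-1}(z_m)$. The input is zero before $z_0$, and

$$u(t)=u_p(z_m),\qquad p=\min\{\lfloor (t-z_m)/\delta\rfloor,\ h-1\},\qquad t\in[z_m,z_{m+1}[. \tag{2}$$

### 2.2 Control objective

A *remote controller* is any deterministic rule that computes the $m$-th packet from the data $(z_j,y(z_j))$, $j\le m$. It is *stabilizing* for a class of DoS signals if the following holds for each signal in the class and each $x_0$: the state and the packets are bounded when $w$ is bounded, and they tend to zero when in addition $w$ tends to zero.

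### 2.3 Denial-of-Service: Assumptions

A DoS signal is a union of intervals $H_k=\{\theta_k\}\cup[\theta_k,\theta_k+\tau_k[$. Let $\mathcal N(\tau,t)$ count the onsets $\theta_k$ in $[\tau,t[$, and let $\Xi(\tau,t)$ be the part of $[\tau,t]$ under DoS. Fix $\eta,\kappa\ge0$, $\tau_D>0$ and $T>1$.

**Assumption 1** (DoS frequency). $\mathcal N(\tau,t)\le\eta+(t-\tau)/\tau_D$ for all $t\ge\tau\ge0$.

**Assumption 2** (DoS duration). $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ for all $t\ge\tau\ge0$.

We denote by $\mathcal D=\mathcal D(\eta,\tau_D,\kappa,T)$ the class of signals that satisfy both.

### 2.4 Previous work and paper outline

The co-located architecture tolerates every class with

$$\frac1T+\frac{\Delta}{\tau_D}<1. \tag{3}$$

The remote controller of Feng and Tesi is the predictor

$$u_p(z_m)=K(A_\delta+B_\delta K)^p\,y(z_m),\qquad p=0,\dots,h-1. \tag{4}$$

**Theorem 1** (Feng and Tesi, 2017b, Lemma 1 and Theorem 2). *Let (3) hold and put $Q:=(\kappa+\eta\Delta)(1-1/T-\Delta/\tau_D)^{-1}$. Then $z_{m+1}-z_m\le Q+\Delta$. If $A+BK$ is Hurwitz and $\delta$ is small enough, (4) is stabilizing for $\mathcal D$ provided that*

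$$h\delta>\vartheta\,(Q+\Delta), \tag{5}$$

*where $\vartheta\in\,]0,1[$ is computed from a Lyapunov function of $A+BK$.*

The right side of (5) is unbounded over the classes that satisfy (3). We replace (5) by a condition that does not involve the attack.

Consider the following spaces of complex row vectors, each a sum of left generalized eigenspaces of $A$:

- $\bar W$ corresponds to the eigenvalues with $\operatorname{Re}\lambda\ge0$;
- $W_+$ corresponds to those with $\operatorname{Re}\lambda>0$;
- $W_{\rm osc}$ corresponds to those with $\operatorname{Re}\lambda>0$ for which $e^{\lambda\Delta}$ is not a positive real number.

Let $\Omega$ consist of $0$ and all real $\omega$ such that $i\omega$ is an eigenvalue of $A$. For $\omega\in\Omega\setminus\{0\}$ put $W_\omega:=W_+\oplus\{c: cA=i\omega c\}$.

For any of these spaces $W$, its *controllability index* $\nu(W)$ is the least $k\in\mathbb N_0$ such that

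$$c\in W,\quad cA_\delta^jB_\delta=0\ \ (0\le j<k)\quad\Longrightarrow\quad c=0 .$$

It is finite by stabilizability. We abbreviate the indices as $\bar\nu,\nu_+,\nu_{\rm osc},\nu_\omega$ and define

$$h_*:=\max\Big\{\nu_+,\ \ \nu_{\rm osc}+1,\ \ \max_{\omega\in\Omega\setminus\{0\}}\nu_\omega\Big\}, \tag{6}$$

where the last entry is omitted if $\Omega=\{0\}$.

**Assumption 3** (Non-resonance).

(i) $(\omega-\tilde\omega)\Delta/\pi$ is irrational for all distinct $\omega,\tilde\omega\in\Omega$.

(ii) $(\operatorname{Im}\lambda-\omega)\Delta\notin2\pi\mathbb Z$ for all $\omega\in\Omega\setminus\{0\}$ and all eigenvalues $\lambda$ of $A$ with $\operatorname{Re}\lambda>0$.

This assumption is void when $A$ has no nonzero imaginary eigenvalue. Integrators and Jordan blocks are allowed. We shall prove that, under Assumption 3, the bound (3) is attainable remotely if and only if $h\ge h_*$.

**Remark 1.** One always has $h_*\in\{\nu_+,\nu_++1\}$. Indeed, $\nu_{\rm osc}\le\nu_+$. Suppose $c\in W_\omega$ satisfies $cA_\delta^jB_\delta=0$ for $j\le\nu_+$. Then $c(A_\delta-e^{i\omega\delta}I)$ lies in $W_+$ and vanishes by the definition of $\nu_+$. The Hautus test gives $c=0$, so $\nu_\omega\le\nu_++1$.

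For a single input, $\nu(W)=\dim W$. Let $n_+$ count the eigenvalues with positive real part, with multiplicity. Then $h_*=n_+$ if $\Omega=\{0\}$ and $e^{A\Delta}$ has a real eigenvalue greater than one, and $h_*=n_++1$ otherwise. ∎

## 3. Remote control architecture

A sampled-data loop can be written as an impulsive system with state $(x,u)$; see, e.g., Briat (2013). We show that a whole packet acts as a single impulse, even if it is overwritten before it has been used up. Let

$$\mathcal A:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad G:=\begin{bmatrix}0\\I\end{bmatrix},\quad F:=e^{\mathcal A\Delta},\quad S_h:=\sum_{p=0}^{h-1}\operatorname{im}\big(e^{-\mathcal Ap\delta}G\big).$$

Let $u^m(\cdot)$ be the input that (2) would produce if $z_m$ were the last success, and let $u^{-1}:=0$. The difference $u^m-u^{m-1}$ vanishes before $z_m$ and can jump only at the times $z_m+p\delta$, $0\le p<h$. Call these jumps $v_{m,p}$. Then

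$$u_p(z_m)=u^{m-1}(z_m+p\delta)+v_{m,0}+\dots+v_{m,p}. \tag{7}$$

Choosing a packet is therefore the same as choosing $v_{m,0},\dots,v_{m,h-1}$ freely. The actual input is the sum of all steps $v_{j,p}$, each switched on at time $z_j+p\delta$.

With $u(0^-):=0$, define

$$\xi_m:=\begin{bmatrix}x(z_m)\\u(z_m^-)\end{bmatrix}+\sum_{\substack{j<m,\ p<h\\ z_j+p\delta\ge z_m}}e^{\mathcal A(z_m-z_j-p\delta)}Gv_{j,p}. \tag{8}$$

The sum accounts for the steps still pending at $z_m$, and involves only indices $j>m-h$. The controller knows its past packets, so it can compute $\hat\xi_m:=\xi_m+[n(z_m)'\ 0]'$.

By variation of constants,

$$\xi_m=e^{\mathcal Az_m}\begin{bmatrix}x_0\\0\end{bmatrix}+\sum_{j<m}\sum_{p<h}e^{\mathcal A(z_m-z_j-p\delta)}Gv_{j,p}+\int_0^{z_m}e^{\mathcal A(z_m-t)}\begin{bmatrix}d(t)\\0\end{bmatrix}dt .$$

Hence, for every remote controller,

$$\xi_{m+1}=F^{g_m}(\xi_m+s_m)+d_m,\qquad s_m:=\sum_{p<h}e^{-\mathcal Ap\delta}Gv_{m,p}\in S_h, \tag{9}$$

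where $d_m:=\int_{z_m}^{z_{m+1}}e^{\mathcal A(z_{m+1}-t)}[d(t)'\ 0]'dt$. Conversely, any $s_m\in S_h$ is realized through (7), with the $v_{m,p}$ obtained from $s_m$ by a fixed linear map.

The controller we propose is

$$s_m=\mathcal K_{N_m}\hat\xi_m,\qquad N_0=1,\qquad N_{m+1}=\max\{N_m,g_m\}, \tag{10}$$

with the gains $\mathcal K_N$ of Lemma 3 below. The gain is thus selected by the longest outage observed so far.

## 4. Main result

We begin with two preparatory lemmas. We then treat the cases $h\ge h_*$ and $h<h_*$ in turn, and combine them in the stability analysis.

### 4.1 Key lemmas

The first lemma is a version of an observation in Feng and Tesi (2017b, Remark 4).

**Lemma 1.** *Let $\mu\in\mathbb N_1$ and $1/T+\mu\Delta/\tau_D<1$. For every signal in $\mathcal D$, each interval longer than*

$$\big(\kappa+(\eta+1)\mu\Delta\big)\big(1-1/T-\mu\Delta/\tau_D\big)^{-1}$$

*contains $\mu$ consecutive successful attempts.*

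*Proof.* The DoS-free part of $[\tau,\tau+t[$ has measure at least $t(1-1/T)-\kappa$ and consists of at most $\eta+1+t/\tau_D$ intervals. For $t$ as in the statement, one of them is longer than $\mu\Delta$. ∎

The second lemma expresses (6) in terms of $S_h$. For a row vector $c$ put $\hat c:=[cA\ \ cB]$, and define

$$\mathcal W_+:=\{\hat c:c\in W_+\},\qquad \mathcal W_\omega:=\{\hat c:c\in W_\omega\}\quad(\omega\in\Omega\setminus\{0\}),$$

$$\mathcal W_0:=\{\hat c+[0\ \ a]:c\in W_{\rm osc},\ a\in\mathbb C^{1\times n_u}\}.$$

We have $\hat c\mathcal A=\widehat{cA}$, and nonzero eigenvalues have the same multiplicity for $A$ and $\mathcal A$. So, for each nonzero eigenvalue, $c\mapsto\hat c$ identifies the left generalized eigenspaces of $A$ and $\mathcal A$, and also their left eigenspaces. By stabilizability, the left kernel of $\mathcal A$ consists exactly of the vectors $[0\ \ a]$.

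**Lemma 2.** *One has $h\ge h_*$ if and only if none of the spaces $\mathcal W_+$ and $\mathcal W_\omega$, $\omega\in\Omega$, contains a nonzero vector that annihilates $S_h$.*

*Proof.* The matrix $\Gamma$ is a polynomial in $A$, and it is invertible on $\bar W$. Otherwise some left eigenvector $c\in\bar W$ of $A$ would satisfy $cB_\delta=0$, contradicting stabilizability.

We have $(\hat c+[0\ \ a])e^{-\mathcal Ap\delta}G=cA_\delta^{-p}B+a$. Substitute $c=\tilde c\,\Gamma A_\delta^{h-1}$, which is a bijection of each of $W_+$, $W_{\rm osc}$ and $W_\omega$. Then $\hat c+[0\ \ a]$ annihilates $S_h$ if and only if

$$\tilde cA_\delta^jB_\delta+a=0,\qquad 0\le j<h .$$

For $\mathcal W_+$ and for $\mathcal W_\omega$ with $\omega\neq0$, we have $a=0$. There is then no nonzero solution exactly when $h\ge\nu_+$ and $h\ge\nu_\omega$, respectively.

For $\mathcal W_0$, eliminating $a$ leaves $\tilde c(A_\delta-I)A_\delta^jB_\delta=0$ for $0\le j<h-1$. Since $A_\delta-I$ is invertible on $W_{\rm osc}$, there is no nonzero solution exactly when $h-1\ge\nu_{\rm osc}$. ∎

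### 4.2 Closed-loop behavior when $h\ge h_*$

A packet need not steer the state to the origin. With $\nu_+$ values it can park the unstable modes at an equilibrium sustained by the held input. What remains is to move this equilibrium, and the marginal modes, towards zero. A real unstable mode can help, because a small offset along it has an effect of known sign however long the outage lasts.

**Lemma 3.** *Let $h\ge h_*$ and let Assumption 3(i) hold. For every $N\in\mathbb N_1$ there is a linear map $\mathcal K_N:\mathbb R^{n_x+n_u}\to S_h$ such that the sequences $\{F^{g_m}(I+\mathcal K_N)\}$ with $g_m\in\{1,\dots,N\}$ are UES.*

*Proof.* See Appendix A. ∎

### 4.3 Closed-loop behavior when $h<h_*$

Along an oscillating mode, the attacker controls the sign of the effect through the length of the outage. The next lemma makes this precise. The role of positive eigenvalues is the same as in the termination of linear programs (Tiwari, 2004).

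We use Pólya's theorem (Hardy et al., 1952, Theorem 56): if a monic real polynomial $\varphi$ is positive on $[0,\infty[$, then all coefficients of $(1+X)^k\varphi(X)$ are positive for large $k$.

**Lemma 4.** *Let all eigenvalues of the complex matrix $M$ have modulus greater than one. There are $J,\bar N$ such that, for each $N\ge\bar N$, the equation*

$$\sum_{j=0}^J\beta_jM^{N+j}=I$$

*has (a) a real solution with $\sum_j|\beta_j|\le1/2$, and (b) if $M$ has no positive real eigenvalue, a solution with $\beta_j\ge0$ and $\sum_j\beta_j=1$.*

*Proof.* The polynomial $\varphi(X):=\det(XI-M)\det(XI-\bar M)$ is real and monic, and $\varphi(M)=0$. In $\mathbb R[X]/(\varphi)$, multiplication by $X$ is invertible and its inverse has spectral radius below one. Let $r_N$ be the representative of $X^{-N}$ of degree less than $\deg\varphi$. Then $M^Nr_N(M)=I$, and the coefficients of $r_N$ tend to zero. This proves (a).

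In case (b), $\varphi$ is positive on $[0,\infty[$. By Pólya's theorem it has a multiple $\tilde\varphi$ with all coefficients positive and $\tilde\varphi(1)=1$. For large $N$, the coefficients of $r_N+(1-r_N(1))\tilde\varphi$ have the required properties. ∎

We now construct attacks that leave bursts of $\mu$ consecutive successes.

**Lemma 5.** *Let Assumption 3(ii) hold. There is $\bar\tau\ge 2\Delta$, depending only on $A,B,\Delta,b$, with the following property. Suppose that $\mu\in\mathbb N_1$, $h+(\mu-1)b<h_*$, and*

$$\frac1T+\frac{(\mu+1)\Delta}{\tau_D}>1,\qquad\tau_D\ge\bar\tau,\qquad\eta\ge2,\qquad\kappa\ge2\tau_D . \tag{11}$$

*Then, for every remote controller, there are $x_0$ and a signal in $\mathcal D$ such that $x(t)\not\to0$ although $w=0$.*

*Proof.* **Constants.** We apply Lemma 4 to finitely many operators on row vectors:

- part (a) to $F$ on $\mathcal W_+$;
- part (b) to $F$ on $\{\hat c:c\in W_{\rm osc}\}$;
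- part (b) to $e^{-i\omega\Delta}F$ on $\mathcal W_+$ for each $\omega\in\Omega\setminus\{0\}$, as Assumption 3(ii) permits.

Take common values $J$ and $\bar N\ge h_*$, and set $\bar\tau:=(\bar N+J+2)\Delta$.

Put $\tilde h:=h+(\mu-1)b$, so that $\mu\le\tilde h<h_*$. By Lemma 2, some $\psi\neq0$ in $\mathcal W_+$ or in one of the $\mathcal W_\omega$ annihilates $S_{\tilde h}$. Since $\psi G=0$, we have $\psi=[\psi_x\ \ 0]$. Choose a real $x_0$ with $\psi_xx_0\ne0$, and rescale $\psi$ so that $\psi_xx_0=1$.

**Admissible attacks.** Let $\sigma_0=0$, and consider any integers

$$\sigma_k\in\lceil k\tau_D/\Delta\rceil+\{0,\dots,J\}.$$

They satisfy $\sigma_{k+1}-\sigma_k\ge\tau_D/\Delta-J-1>\bar N$. By (11) there is $\varepsilon\in\,]0,1[$ with $(\mu+1-\varepsilon)\Delta\ge(1-1/T)\tau_D$. Take the DoS intervals

$$H_k=[(\sigma_k+\mu)\Delta,\ (\sigma_{k+1}-1+\varepsilon)\Delta[ .$$

The successful attempts are exactly those numbered $\sigma_k,\dots,\sigma_k+\mu-1$, $k\in\mathbb N_0$.

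Since $\tau_D\ge(J+\mu+2)\Delta$, the cell $[k\tau_D-\Delta,(k+1)\tau_D-\Delta[$ contains the onset of $H_k$, and hence no other onset. It also contains the DoS-free interval $[(\sigma_k-1+\varepsilon)\Delta,(\sigma_k+\mu)\Delta[$, where negative times count as DoS-free. So DoS occupies at most $\tau_D/T$ of each cell. An interval $[\tau,t]$ meets at most $2+(t-\tau)/\tau_D$ cells. Therefore every such signal belongs to $\mathcal D$.

**Choice of the attack.** Let $\bar\xi_k$ be the value of (8) at time $\sigma_k\Delta$. No step is pending at that time, because $\sigma_k-\sigma_{k-1}>\tilde h$. Thus $\psi\bar\xi_k=\psi_xx(\sigma_k\Delta)$. Since $F^{-j}S_h\subseteq S_{h+jb}$, equation (9) gives

$$\bar\xi_{k+1}=F^{\sigma_{k+1}-\sigma_k}\zeta_k,\qquad\zeta_k\in\bar\xi_k+S_{\tilde h},\qquad\psi\zeta_k=\psi\bar\xi_k .$$

By causality, $\zeta_k$ is determined by $\sigma_0,\dots,\sigma_k$. We may therefore choose $\sigma_{k+1}$ recursively, knowing $\zeta_k$. The available values of $\sigma_{k+1}-\sigma_k$ are $N,\dots,N+J$ for some $N\ge\bar N$.

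Suppose $\psi\in\mathcal W_+$. Lemma 4(a) gives $\psi\bar\xi_k=\sum_j\beta_j\psi F^{N+j}\zeta_k$ with $\sum_j|\beta_j|\le1/2$. Some choice thus yields $|\psi\bar\xi_{k+1}|\ge2|\psi\bar\xi_k|$.

Suppose $\psi\in\mathcal W_\omega$ with $\omega\in\Omega$. Then $\psi$ is the sum of a vector fixed by $e^{-i\omega\Delta}F$ and a vector to which Lemma 4(b) applies. Hence

$$\sum_j\beta_j\,\psi\,(e^{-i\omega\Delta}F)^{N+j}=\psi,\qquad\beta_j\ge0,\quad\sum_j\beta_j=1 .$$

It follows that $\phi_k:=\operatorname{Re}(e^{-i\omega\Delta\sigma_k}\psi\bar\xi_k)$ is a convex combination of the $J+1$ possible values of $\phi_{k+1}$. Some choice thus yields $\phi_{k+1}\ge\phi_k$.

In both cases $|\psi_xx(\sigma_k\Delta)|\ge1$ for all $k$. ∎

### 4.4 Stability analysis

**Theorem 2.** *Consider (1)–(2) with $(A_\delta,B_\delta)$ stabilizable, and let Assumption 3 hold. The following are equivalent.*

*(a) $h\ge h_*$.*

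*(b) A single remote controller with buffer size $h$ is stabilizing for all classes $\mathcal D$ that satisfy (3), with arbitrary $\eta$ and $\kappa$.*

*(c) For each class $\mathcal D$ that satisfies (3), some remote controller with buffer size $h$ is stabilizing.*

*Under (a), the controller in (b) can be taken to be (10).*

*Proof.* (a)⇒(b). Fix a class that satisfies (3). By Lemma 1, $z_0$ is finite and there is $N$ with $g_m\le N$ for all $m$. Under (10),

$$\xi_{m+1}=M_m\xi_m+F^{g_m}\mathcal K_{N_m}\begin{bmatrix}n(z_m)\\0\end{bmatrix}+d_m,\qquad M_m:=F^{g_m}(I+\mathcal K_{N_m}). \tag{12}$$

Call $m$ exceptional if $g_m>N_m$. There are at most $N-1$ exceptional indices. Along a run of other indices, $N_m$ is constant and $g_m\le N_m$, so Lemma 3 applies.

Any product of consecutive $M_m$ thus splits into at most $N$ runs, each covered by Lemma 3 for one of $\mathcal K_1,\dots,\mathcal K_N$, and at most $N-1$ single factors from a finite set. Hence the sequences $\{M_m\}$ are UES.

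The forcing term in (12) is bounded by a constant times $\sup_{[z_m,z_{m+1}]}\|w\|$. So $\xi_m$ is bounded if $w$ is bounded, and tends to zero if $w$ does. The same then holds for $s_m$ and $v_{m,p}$, and by (8) for $x(z_m)$ and $u(z_m^-)$. Each entry of the $m$-th packet is $u(z_m^-)$ plus a sum of steps $v_{j,p}$ with $m-h<j\le m$, so it holds for the packets too. Finally it holds for $x(t)$, because $z_{m+1}-z_m\le N\Delta$.

(b)⇒(c) is immediate.

(c)⇒(a). Let $h<h_*$. The class with $\tau_D=\bar\tau$, $1/T=1-3\Delta/(2\bar\tau)$, $\eta=2$ and $\kappa=2\bar\tau$ satisfies both (3) and (11) with $\mu=1$. By Lemma 5 it admits no stabilizing controller. ∎

We next quantify the gap for shorter buffers. Split $x=(x^{s},x^{ns})$ into the modes with $\operatorname{Re}\lambda<0$ and those with $\operatorname{Re}\lambda\ge0$. The sampled $x^{ns}$-subsystem is controllable with index $\bar\nu$. Let $K_{\rm db}$ be a minimum-time deadbeat gain for it, acting on $x^{ns}$ only. Under $u=K_{\rm db}x$, the component $x^{ns}$ then vanishes after $\bar\nu$ samples.

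Part (a) below combines two known ideas, deadbeat control under DoS (Liu et al., 2021) and runs of consecutive successes (Wakaiki et al., 2020). The main content is the converse (b).

**Theorem 3.** *Consider (1)–(2) with $(A_\delta,B_\delta)$ stabilizable, and let $\mu\in\mathbb N_1$.*

*(a) Suppose that $h\ge b$ or $\mu=1$, and that $h+(\mu-1)b\ge\bar\nu+1$. Then (4) with $K=K_{\rm db}$ is stabilizing for every class with $1/T+\mu\Delta/\tau_D<1$.*

*(b) Suppose that Assumption 3(ii) holds and $h+(\mu-1)b<h_*$. Then no remote controller is stabilizing for a class that satisfies (11).*

*Proof.* Part (b) follows from Lemma 5.

For (a), Lemma 1 bounds the $g_m$. Hence $x(z_{m+1})=\Phi_{g_m}x(z_m)+\tilde d_m$, with finitely many matrices $\Phi_g$ and with $\|\tilde d_m\|$ bounded by a constant times $\sup_{[z_m,z_{m+1}]}\|w\|$. It suffices to prove that the sequences $\{\Phi_{g_m}\}$ are UES.

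Let $w=0$ and start at any $z_m$. By Lemma 1, a run of $\mu$ successes begins at some time $z$ with $z-z_m$ uniformly bounded. For $0\le p\le(\mu-1)b+h-1$, the packet in force at $z+p\delta$ is at most $h-1$ samples old. Its prediction is exact, so $u=K_{\rm db}x$ at these times.

This range includes $p=\bar\nu$, where $x^{ns}=0$. The current and remaining entries of the packet then in force are zero. So $x^{ns}$ stays zero, and all later packets are zero. Up to that time the state has grown by at most a uniform factor, and afterwards $x^{s}$ decays freely. ∎

**Remark 2.** Let $A$ have no eigenvalue on the imaginary axis, so that Assumption 3 is void and $\bar\nu=\nu_+$. Consider a class satisfying (3) with $\tau_D\ge\bar\tau$, $\eta\ge2$ and $\kappa\ge2\tau_D$. Suppose $(1-1/T)\tau_D/\Delta$ is not an integer, and let $\mu$ be its integer part. By Theorem 3, the least $h\ge b$ that admits a stabilizing controller satisfies

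$$\max\{b,\ h_*-(\mu-1)b\}\ \le\ h\ \le\ \max\{b,\ \nu_++1-(\mu-1)b\}.$$

The two sides differ by at most one, and they coincide if $\nu_{\rm osc}=\nu_+$. Unlike (5), neither grows with $\eta$ or $\kappa$. ∎

**Remark 3.** Without Assumption 3, the least buffer size attaining (3) still lies between $\max\{\nu_+,\nu_{\rm osc}+1\}$ and $\bar\nu+1$. The upper bound is Theorem 3(a) with $\mu=1$. The lower bound comes from the cases $\mathcal W_+$ and $\mathcal W_0$ of Lemma 5, which do not use Assumption 3.

Some assumption is needed for the exact formula. For a single-input harmonic oscillator, (6) gives $h_*=1$. If $\omega\Delta/\pi$ is rational, however, then $F^q=I$ for some $q\ge2$. Pulses that let only every $q$-th attempt through are compatible with (3). For $h\le2$, they keep $\psi\xi_m$ constant for any $\psi$ annihilating $S_2\ne\mathbb R^3$. So $h=3$ is needed in this case. ∎

**Remark 4.** Theorem 2 concerns stability and makes no claim on performance. The gain of Lemma 3 corrects the marginal modes by small steps, so convergence may be slow when outages are long. Also, $h_*$ is the threshold for tolerating all classes satisfying (3). A particular class may need less, as Theorem 3(a) shows. ∎

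## 5. A numerical example

Feng and Tesi (2017b) consider

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad\Delta=\delta=0.1,$$

with $\eta=3.1$, $\kappa=0.8442$ and $1/T+\Delta/\tau_D\approx0.771$. They report that (5) requires $h\ge50$, and that their gain gives an unstable loop for $h=1$.

Here $\nu_+=1$ and $\nu_{\rm osc}=0$, so $h_*=1$. For this class the conclusion can be checked by hand. Take $u_0(z_m)=-(A+0.01I)y(z_m)$. The transition matrix over an interval of length $t=z_{m+1}-z_m$ is $I-0.01\int_0^te^{As}ds$. It is upper triangular, with both diagonal entries equal to $1-0.01(e^t-1)$. Since $Q\approx5.04$, we have $0.1\le t\le5.1$, and these entries lie in $[-0.64,\,0.999]$. The products of these matrices are therefore UES.

The table lists further values for controllable single-input processes with $\Delta=\delta=0.1$. Assumption 3 holds in each case.

| Eigenvalues of $A$ | Deadbeat buffer $\bar\nu+1$ | Least buffer $h_*$ |
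|---|---|---|
| $1\pm i$ | 3 | 3 |
| $1,\ 1\pm i$ | 4 | 3 |
| $1,\ 2,\ \pm i,\ \pm2i$ | 7 | 3 |
| $1,\ -1,\ 0,\ 0$ (inverted pendulum on a cart) | 4 | 1 |

The first two rows show that adding a real unstable mode may cost no buffer space at all.

## 6. Concluding remarks

For non-resonant processes, a remote architecture tolerates the same DoS classes as a co-located one exactly when its buffer has at least $h_*$ slots. This number depends only on the process and the sampling periods. Below $h_*$, a gap remains for every deterministic causal controller.

Two cases are only bracketed here: resonant processes (Remark 3), and the last slot for a given class (Remark 2). Partial state measurements and independently jammed channels are natural further extensions.

## Appendix A. Proof of Lemma 3

We park the unstable modes and apply a low-gain feedback to the marginal ones. The rescaling of Jordan chains is standard in low-gain design (Lin, 1999), and a similar rescaling is used for persistently excited systems by Chitour and Sigalotti (2010). In Step 3, van der Waerden's theorem plays a role similar to that of Skolem's theorem in Jungers et al. (2018).

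**Step 1: Coordinates.** The stable modes of $\mathcal A$ are set aside until Step 5. Split the others into three real blocks $(\xi^r,\xi^o,\xi^0)$, the first two possibly empty, on which $F=\operatorname{diag}(F_r,F_o,F_0)$. Here $F_r$ has the real eigenvalues greater than one, $F_o$ the other eigenvalues outside the unit circle, and $F_0$ those on the circle. Write $\xi^+=(\xi^r,\xi^o)$, and let $S$ be the projection of $S_h$ on these coordinates.

Take $F_r$ in Jordan form, with off-diagonal entries so small that

$$a'(F_r^g-I)a>0\qquad\text{for all real }a\ne0,\quad1\le g\le N. \tag{A.1}$$

On the third block, take $\Delta\mathcal A$ in real Jordan form $\Theta+Z$. Here $\Theta$ is skew-symmetric, and the nilpotent matrix $Z$ shifts level $j$ of each Jordan chain to level $j+1$, with levels counted from zero. Define:

- $E$, the orthogonal projection on level zero of all chains;
- $E_0$, the orthogonal projection on level zero of the chains with eigenvalue $0$;
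- $D_\varepsilon$, the diagonal matrix equal to $\varepsilon^j$ on level $j$.

The matrix $U:=e^\Theta$ is orthogonal and commutes with $Z$, $E$ and $D_\varepsilon$. Moreover,

$$F_0=Ue^Z,\quad UE_0=E_0,\quad EZ=0,\quad D_\varepsilon Z=\varepsilon ZD_\varepsilon,\quad D_\varepsilon=E+O(\varepsilon).$$

The pair $(Z,E)$ is controllable, so the Riccati equation

$$Z'P+PZ-PEP+I=0 \tag{A.2}$$

has a unique positive definite solution. Since $U'PU$ is also such a solution, $P$ commutes with $U$.

**Step 2: The available impulses.** By Lemma 2 for $\mathcal W_+$, the space $S$ projects onto the $\xi^+$-coordinates. Hence there are a matrix $L=[L_r\ \ L_o]$ and a subspace $S^0$ such that

$$S=\{(a,\ La+s^0):\ a\text{ arbitrary},\ s^0\in S^0\}.$$

Let $\Pi$ be the orthogonal projection on $S^0$. If a complex vector $f$ satisfies $\Pi f=0$, then $[-f'L_r\ \ {-f'L_o}\ \ f']$ annihilates $S$. If also $f=Ef$ and $\Theta f=i\omega\Delta f$, then $f'(\Theta+Z)=-i\omega\Delta f'$. The annihilator then belongs to $\mathcal W_{-\omega}$ when $\omega\ne0$, and to $\mathcal W_0$ when $\omega=0$ and $L_r'f=0$. Lemma 2 therefore gives

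$$f=Ef,\ \ \Theta f=i\omega\Delta f,\ \ \omega\ne0,\ \ \Pi f=0\quad\Longrightarrow\quad f=0, \tag{A.3}$$

$$f=E_0f,\ \ \Pi f=0,\ \ L_r'f=0\quad\Longrightarrow\quad f=0. \tag{A.4}$$

**Step 3: Excitation over a window.** Let $R_g:=(U^{-g}L_rF_r^g-L_r)L_r'E_0$. For a window $(g_0,\dots,g_{\ell-1})\in\{1,\dots,N\}^\ell$, put $t_j:=g_0+\dots+g_{j-1}$, with $t_0=0$. Define two quadratic forms on $\operatorname{im}E$:

$$q_1(f):=\sum_{j<\ell}\|\Pi U^{t_j}f\|^2,\qquad q_2(f):=\sum_{j<\ell}(U^{t_j}f)'R_{g_j}U^{t_j}f .$$

Van der Waerden's theorem (1927) states that, given $N$ and $k$, every $N$-colouring of a long enough interval of integers contains a monochromatic arithmetic progression with $k$ terms. Fix such a length $\ell$ for $k=|\Omega|$. Colour each $t\in\{0,\dots,\ell-1\}$ by its distance to the largest $t_j\le t$. Subtracting the colour from a monochromatic progression shows that $\{t_0,\dots,t_{\ell-1}\}$ contains a progression $t+jr$, $0\le j<|\Omega|$, with $r\ge1$.

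We claim that $q_2(f)>0$ whenever $f\neq0$ and $q_1(f)=0$. Write $f=\sum_{\omega\in\Omega}f_\omega$, with $f_\omega=Ef_\omega$ and $\Theta f_\omega=i\omega\Delta f_\omega$. Then

$$\sum_{\omega\in\Omega}e^{i\omega\Delta(t+jr)}\,\Pi f_\omega=0,\qquad0\le j<|\Omega| .$$

The numbers $e^{i\omega\Delta r}$ are distinct by Assumption 3(i). This Vandermonde system thus gives $\Pi f_\omega=0$ for all $\omega$. By (A.3), $f=f_0=E_0f$, and by (A.4), $L_r'f\ne0$. Since $Uf=f$, inequality (A.1) yields

$$q_2(f)=\sum_{j<\ell}(L_r'f)'(F_r^{g_j}-I)(L_r'f)>0,$$

which proves the claim.

Since $q_1\ge0$, compactness of the unit sphere shows that $kq_1+q_2$ is positive definite for all large $k$. There are finitely many windows. So we can fix $k_1,k_2>0$ such that, for all of them,

$$2k_1q_1(f)+2k_2q_2(f)\ge\ell N\|f\|^2,\qquad f\in\operatorname{im}E. \tag{A.5}$$

**Step 4: The feedback.** For $\varepsilon>0$ define the following linear functions of the state:

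$$\zeta:=\xi^0-L\xi^+,\quad\chi:=D_\varepsilon\zeta,\quad f:=EP\chi,\quad s^0:=-\varepsilon k_1\Pi f,\quad\rho:=\varepsilon k_2L_r'E_0f .$$

Apply the impulse $(a,La+s^0)\in S$ with $a=(\rho,0)-\xi^+$. It moves the state to $(\rho,\ 0,\ \zeta+L_r\rho+s^0)$. After $g$ transmission periods,

$$\xi^+_{\rm next}=(F_r^g\rho,\,0),\qquad\zeta_{\rm next}=F_0^g(\zeta+L_r\rho+s^0)-L_rF_r^g\rho. \tag{A.6}$$

Multiplying by $D_\varepsilon$ and using $D_\varepsilon F_0^g=U^ge^{\varepsilon gZ}D_\varepsilon$, we obtain

$$\chi_{\rm next}=U^g\big[\chi+\varepsilon\,(gZ\chi-k_1E\Pi f-k_2ER_gf)\big]+O(\varepsilon^2)\chi. \tag{A.7}$$

Here and below, the constants in $O(\cdot)$ depend only on quantities already fixed. With $V(\chi):=\chi'P\chi$, equations (A.2) and (A.7) give

$$V(\chi_{\rm next})-V(\chi)=\varepsilon\big[g(\|f\|^2-\|\chi\|^2)-2k_1\|\Pi f\|^2-2k_2f'R_gf\big]+O(\varepsilon^2)\|\chi\|^2 .$$

Consider $\ell$ consecutive steps starting from $\chi$, with $f=EP\chi$. By (A.7), after $j\le\ell$ steps these two vectors have become $U^{t_j}\chi+O(\varepsilon)\chi$ and $U^{t_j}f+O(\varepsilon)\chi$. The total change of $V$ is therefore

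$$\varepsilon\big[t_\ell(\|f\|^2-\|\chi\|^2)-2k_1q_1(f)-2k_2q_2(f)\big]+O(\varepsilon^2)\|\chi\|^2 .$$

By (A.5) and $1\le t_\ell\le\ell N$, this is at most $(-\varepsilon+O(\varepsilon^2))\|\chi\|^2$. Fix $\varepsilon$ so small that it is at most $-\varepsilon\|\chi\|^2/2$ for every window.

**Step 5: Conclusion.** The function $V$ contracts by a fixed factor every $\ell$ steps. So $\chi$, $\zeta$ and $\rho$ decay exponentially, uniformly over all sequences with $g_m\le N$. By (A.6), so do $\xi^+$ and $\xi^0=\zeta+L\xi^+$.

Define $\mathcal K_N$ by lifting the impulse from $S$ to $S_h$ with a linear right inverse of the projection. The impulse does not depend on the stable modes. These form an exponentially stable system driven by exponentially decaying impulses, so they also decay uniformly and exponentially. ∎
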